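# Greedy Hypervolume Maximization Competes with the Best Point Sets on Biobjective and on Convex Problems, but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** HV-ISOOMOO algorithms approximate a Pareto front by adding, with each singleobjective optimization run, a vector of largest hypervolume improvement. For compact sets of feasible vectors, we compare their optimality gap with the smallest gap $E_n^*$ that $n$ vectors can achieve *on the same problem*. For two objectives and exact runs, $2n-1$ greedy vectors reach $E_n^*$ on every front, whereas $2n-2$ can miss it by any factor. For convex problems with any number $m$ of objectives, $n$ greedy vectors reach a constant multiple of $E_n^*$, up to an additive term of relative order $\exp(-cn^{1/m})$. Here the runs need only a fixed relative accuracy, and the constants depend only on this accuracy and on $m$. For general problems, we compare the number of exact greedy runs needed for a relative gap $2\epsilon$ with the least number of vectors achieving $\epsilon$. The worst-case ratio is $\Theta(\log(1/\epsilon))$ for $m\ge5$, and within a factor $O(\log\log(1/\epsilon))$ of this for $m=3,4$. For $m\ge6$, no deterministic adaptive choice of scalarizations is optimal up to constant factors on all problems.

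**Key words.** multiobjective optimization, hypervolume, greedy algorithm, convergence, instance optimality

**AMS subject classifications.** 90C29, 90C60, 68W25

## 1. Introduction

An anytime multiobjective algorithm does not know how many solutions it will be allowed to compute. It also discovers the Pareto front only as it runs. A natural benchmark is therefore the best set that could be chosen knowing both the budget and the front. For the hypervolume indicator, such sets are called optimal $\mu$-distributions [1].

Marescaux and Auger [12] introduced the ISOOMOO framework, in which each meta-iteration solves one singleobjective problem and keeps its solution. Its instance HV-ISOOMOO maximizes the hypervolume improvement. For two objectives and exact runs, they proved that the optimality gap is $O(1/n)$ on convex fronts and $O(1/n^c)$, with $c\le1$, on bilipschitz fronts. The first order matches the lower bound of [13]. These bounds do not tell how much greediness loses on a given problem, where the best sets may do far better than a bound for the whole class. Neither do the known multiplicative guarantees. The factor $1-1/e$ for greedy selection [8, 14], its recent improvement by another incremental algorithm [2] and the approximation scheme of [3] all concern the hypervolume itself. They give no multiplicative control of the gap.

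In this paper, we compare the gap $E(\mathcal S_n)$ of $n$ greedy vectors with the best gap $E_n^*$, problem by problem. Let $V$ be the hypervolume of the front.

- For every biobjective problem and exact runs, $E(\mathcal S_{2n-1})\le E_n^*$. The number $2n-1$ cannot be lowered (Theorem 4.1 and Proposition 4.2).
- For every convex problem, $E(\mathcal S_n)\le C(E_n^*+Ve^{-cn^{1/m}})$. No smoothness or nondegeneracy is assumed, and the runs may be inexact (Theorem 4.3).
- For general problems with $m\ge3$, the overhead of greediness is unbounded. We determine its order for $m\ge5$, and up to a doubly logarithmic factor for $m=3,4$ (Theorem 5.2).
- For $m\ge6$, no other deterministic scalarizing criterion has a bounded overhead (Theorem 5.3).

The closest work in spirit is the competitive analysis of the Chord algorithm by Daskalakis, Diakonikolas and Yannakakis [4]. It concerns weighted sums and multiplicative approximation by convex combinations, a setting where no algorithm has a constant ratio, even for two objectives. For the size of $\epsilon$-Pareto sets with $\epsilon$ known in advance, there are constant ratios for two objectives and obstructions for three [6, 16]. The count $2n-1$ also appears in the exact enumeration of a convex polygonal front with $n$ vertices [7]. Rate optimality of greedy sequences has been studied in quantization, where maximal functions also play a role [11]. To our knowledge, none of the four results above was known.

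Section 2 fixes the setting and Section 3 proves the geometric tools. The positive results are in Section 4 and the negative ones in Section 5. The appendices contain the hard instances.

**Notations and conventions.** Inequalities between vectors, strict or not, hold in every coordinate. We write $\lambda$ for the Lebesgue measure, $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors and $\Delta=\operatorname{conv}\{0,e_1,\dots,e_m\}$. We say that $u$ *dominates* $w$ when $u\le w$.

## 2. Background, algorithm framework and assumptions

### 2.1. The optimality gap and the best sets

We minimize $F:\Omega\to\mathbb R^m$ with $m\ge2$. Throughout, the set $P=F(\Omega)$ of feasible vectors is compact. Each feasible vector is then dominated by a vector of the Pareto front, the set of minimal elements of $P$. For a reference point $r$, let
$$\mathcal D_S=\{w:\ u\le w<r\text{ for some }u\in S\},\qquad \mathrm{HV}(S)=\lambda(\mathcal D_S),\qquad \mathrm{HVI}(u,S)=\lambda(\mathcal D_u\setminus\mathcal D_S).$$
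A *problem* is a pair $(P,r)$ with $V:=\mathrm{HV}(P)>0$. We set
$$E(S)=V-\mathrm{HV}(S),\qquad E_n^*=\min_{T\subset P,\ |T|\le n}E(T),\qquad \Gamma(S)=\max_{u\in P}\mathrm{HVI}(u,S).$$
Both extrema are attained, by compactness and continuity.

### 2.2. Greedy sequences and scalarizing algorithms

For a sequence $(v_n)_{n\ge1}$ in $P$, we write $\mathcal S_n=\{v_1,\dots,v_n\}$ and $\mathcal S_0=\emptyset$.

**Definition 2.1.** Let $0<\gamma\le1$. The sequence is *$\gamma$-greedy* if $\mathrm{HVI}(v_{n+1},\mathcal S_n)\ge\gamma\,\Gamma(\mathcal S_n)$ for all $n\ge0$. It is *greedy* if this holds with $\gamma=1$.

Greedy sequences are the outputs of HV-ISOOMOO under the assumption of perfect singleobjective optimization in [12]. The ISOOMOO framework allows other criteria, which we model as follows.

**Definition 2.2.** At each meta-iteration, a *scalarizing algorithm* chooses a total order on $\mathbb R^m$, as a deterministic function of $r$ and of the previous answers. The answer is the best feasible vector for this order. We write $\mathcal I_n$ for the set of the first $n$ answers.

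We use this definition only for finite $P$. It covers every criterion which is a function of the objective vector, with any fixed order for breaking ties. Weighted sums, Chebyshev functions and $\epsilon$-constraint problems are examples.

### 2.3. Convex problems

A problem is *convex* if $P+\mathbb R_+^m$ is convex. This holds when $\Omega$ and the objectives are convex. For such a problem, let
$$K=\{x\in\mathbb R^m_+:\ r-x\in P+\mathbb R_+^m\}.$$
Rescaling the objectives multiplies all volumes by the same factor, so we assume $\max_{x\in K}x_i=1$ for all $i$. Then $K$ is a *normalized body*: it is compact, convex and downward closed in $\mathbb R_+^m$, and $\Delta\subset K\subset[0,1]^m$. In particular, $V=\lambda(K)\ge1/m!$.

In a normalized body, we say that $t$ *covers* $x$ if $t\ge x$. Then $E_n^*$ is the least volume of $K$ left uncovered by $n$ points of $K$.

## 3. Preliminary results

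### 3.1. The bound given by submodularity

The following lemma is the classical argument of [14], started at an arbitrary iteration.

**Lemma 3.1.** *A $\gamma$-greedy sequence satisfies $E(\mathcal S_{k+t})\le E_n^*+e^{-\gamma t/n}E(\mathcal S_k)$ for all $k,t\ge0$ and $n\ge1$.*

*Proof.* If $T$ attains $E_n^*$, then $E(S)-E_n^*\le\lambda(\mathcal D_T\setminus\mathcal D_S)\le n\Gamma(S)$ for every $S$. Hence $E(\mathcal S_{k+1})-E_n^*\le(1-\gamma/n)(E(\mathcal S_k)-E_n^*)$. Iterating gives the claim. ∎

### 3.2. An exchange property for two objectives

Let $m=2$, and order the Pareto front by the first coordinate. The second coordinate decreases along this order, which gives the *interval property*: if two vectors of the front dominate $w$, so does every vector of the front between them.

Let $S$ and $T$ be disjoint finite subsets of the front. A *block* is a maximal nonempty subset of $T$ whose elements are not separated by any vector of $S$. We define
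$$\Phi(S,T)=2|T|-(\text{number of blocks}).$$
If $T\ne\emptyset$, then $\Phi(S,T)\ge1$.

**Lemma 3.2.** *Assume $T\neq\emptyset$. Let $v$ be any vector of the front and $S'=S\cup\{v\}$. There is $T'\subset T\setminus S'$ such that $\Phi(S',T')\le\Phi(S,T)-1$ and*
$$\lambda(\mathcal D_T\setminus\mathcal D_S)\le\Gamma(S)+\lambda(\mathcal D_{T'}\setminus\mathcal D_{S'}).\tag{3.1}$$

*Proof.* Suppose first that $v\notin T$ and that $v$ lies between two vectors of the same block. Take $T'=T$. This block splits, so $\Phi$ decreases by one. The inclusion $\mathcal D_T\setminus\mathcal D_S\subset(\mathcal D_v\setminus\mathcal D_S)\cup(\mathcal D_T\setminus\mathcal D_{S'})$ gives (3.1).

Otherwise, call $t\in T$ *visible* if the closed interval between $v$ and $t$ contains no vector of $S$. If $v\in T$, let $p=v$. If $v\notin T$, all visible vectors lie on one side of $v$, and we let $p$ be the one closest to $v$. If none is visible, let $p$ be any element of $T$. Take $T'=T\setminus\{p\}$. The number of blocks decreases by at most one, so $\Phi$ decreases by at least one.

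Consider $w\in(\mathcal D_T\cap\mathcal D_v)\setminus\mathcal D_S$ and a vector $t\in T$ dominating $w$. By the interval property, $t$ is visible. Hence $p$ lies between $v$ and $t$, endpoints included, and dominates $w$. This proves
$$\mathcal D_T\setminus\mathcal D_S\subset(\mathcal D_p\setminus\mathcal D_S)\cup(\mathcal D_{T'}\setminus\mathcal D_{S'}),$$
and (3.1) follows. ∎

**Proposition 3.3.** *For $m=2$, every sequence of feasible vectors satisfies, for all $n\ge1$,*
$$V-E_n^*\le\sum_{k=0}^{2n-2}\Gamma(\mathcal S_k).$$

*Proof.* Replace each $v_k$ by a vector of the front dominating it. This does not increase any $\Gamma(\mathcal S_k)$. Choose a set $T$ attaining $E_n^*$, which we may also take in the front. Then $\Phi(\emptyset,T)\le2n-1$. Apply Lemma 3.2 successively to $v_1,v_2,\dots$. The set $T$ is exhausted after at most $2n-1$ applications, and we sum the inequalities (3.1). ∎

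### 3.3. Thinning the best sets of a convex problem

We show that removing a fixed fraction of the points of a set multiplies its gap by at most a constant, provided a few points are added at the sharp corners of $K$. The first lemma concerns bodies which are not close to a cube.

**Lemma 3.4.** *Let $C$ be a normalized body, and let $0<\eta<1$ satisfy $(1-\eta)\mathbf 1\notin C$. Any set $T$ of at most $k$ points of $C$ leaves uncovered a volume at least $\sigma^m/m!$, where $\sigma=\eta^2/(8m^2(k+1))$.*

*Proof.* It suffices to find $x\in C$ such that $(1-\sigma)x$ is uncovered. The simplex $(1-\sigma)x+\sigma\Delta$ is then contained in $C$ and uncovered. Suppose there is no such $x$.

Let $\kappa=\eta/(2m)$. Let $Y$ be the set of points which maximize $\omega\cdot x$ over $C$ for some $\omega\in[\kappa,1]^m$. Given $y\in Y$ with weight $\omega$, pick $t\in T$ with $t\ge(1-\sigma)y$. The numbers $t_i-y_i+\sigma$ are nonnegative, and their $\omega$-weighted sum is at most $m\sigma$. Therefore
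$$|t_i-y_i|\le m\sigma/\kappa\quad\text{for all }i.\tag{3.2}$$

Fix $y\in Y$. Since $C$ is downward closed, $y_i<1-\eta$ for some $i$. Let $y'$ be a maximizer for the weight whose $i$-th entry is $1$ and whose other entries are $\kappa$. Comparison with $e_i$ gives $y'_i\ge1-(m-1)\kappa>1-\eta/2$.

The $i$-th coordinate takes on $Y$ every value $c\in[1-\eta,1-\eta/2]$. Otherwise, the convex set of maximizers of each weight would lie entirely in $\{x_i<c\}$ or entirely in $\{x_i>c\}$. Since limits of maximizers are maximizers, this would split $[\kappa,1]^m$ into two disjoint nonempty closed sets.

By (3.2), an interval of length $\eta/2$ is thus contained in the union of $k$ intervals of length $2m\sigma/\kappa=\eta/(2k+2)$. This is impossible. ∎

Let $K$ be a normalized body and $L\ge1$ an integer. For $x\in K$, let $\ell_i(x)=\max\{t:x+te_i\in K\}$. We call $x$ *thin* if $\ell_i(x)<2^{-L}$ for some $i$. By Fubini's theorem, the thin points have volume at most $m2^{-L}$. For any other $x$, the rescaled cap
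$$C_x=\{\xi\in\mathbb R_+^m:\ x+(\ell_1(x)\xi_1,\dots,\ell_m(x)\xi_m)\in K\}$$
is a normalized body. We call $x$ *sharp* if $(1-\frac1{2m})\mathbf 1\in C_x$, and *blunt* otherwise.

The sharp points are covered using a geometric grid of weighted sums, a device familiar from the approximation of convex Pareto sets [5].

**Lemma 3.5.** *There is a set $X\subset K$ of at most $N_L:=m(L+1)^{m-1}$ points which covers all sharp points.*

*Proof.* For each $k\in\{0,\dots,L\}^m$ with $\min_ik_i=0$, put in $X$ a maximizer of $\sum_i2^{k_i}y_i$ over $y\in K$.

Let $x$ be sharp and $k_i=\lceil\log_2(1/\ell_i(x))\rceil\in\{0,\dots,L\}$. Proportional weights have the same maximizers, so $X$ contains a maximizer $y$ for this $k$. Set $\xi_i=(y_i-x_i)/\ell_i(x)$ and $\omega_i=2^{k_i}\ell_i(x)\in[1,2)$. By maximality, $\omega\cdot\xi\ge(1-\frac1{2m})\sum_i\omega_i$.

Suppose that $\xi$ has a negative coordinate. The segment from $(1-\frac1{2m})\mathbf 1$ to $\xi$ then contains a point $\zeta\ge0$ with a zero coordinate. By convexity, $\zeta\in C_x\subset[0,1]^m$. Hence
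$$\Big(1-\frac1{2m}\Big)\sum_i\omega_i\le\omega\cdot\zeta\le\sum_i\omega_i-1,$$
which contradicts $\sum_i\omega_i<2m$. So $y\ge x$. ∎

For the blunt points we use the strong maximal theorem [9]. It states that the maximal operator associated with averages over axis-parallel boxes is bounded on $L^2(\mathbb R^m)$. With Chebyshev's inequality, it gives a constant $c'_m$ such that, for measurable $G$ and $\delta>0$,
$$\lambda\{x:\ x\text{ lies in an axis-parallel box }R\text{ with }\lambda(G\cap R)\ge\delta\lambda(R)>0\}\le c'_m\delta^{-2}\lambda(G).\tag{3.3}$$
The boxes may have arbitrary proportions. This is what makes the next constant independent of the front.

**Proposition 3.6.** *There is $c_m$ such that every convex problem with $m$ objectives satisfies, for all integers $1\le j\le n$ and $L\ge1$,*
$$E^*_{j+N_L}\le c_m(n/j)^{2m+1}E_n^*+m\,m!\,2^{-L}V.$$

*Proof.* Let $t_1,\dots,t_n\in K$ leave uncovered a set $G$ of volume $E_n^*$. Let $B_k$ be the set of blunt points $x$ such that $t_i\ge x$ for exactly $k$ indices $i$.

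Fix $x\in B_k$. Only these $k$ points can cover a point above $x$. Apply Lemma 3.4 to $C_x$ with $\eta=1/(2m)$. It shows that $G$ occupies at least a fraction $(32m^4(k+1))^{-m}/m!$ of the box $\prod_i[x_i,x_i+\ell_i(x)]$. By (3.3),
$$\lambda(B_k)\le c''_m(k+1)^{2m}E_n^*,$$
where $c''_m$ depends only on $m$.

Now draw $j$ indices independently and uniformly from $\{1,\dots,n\}$, and keep the corresponding points. A point of $B_k$ is left uncovered with probability at most $e^{-jk/n}$. The expected volume of uncovered blunt points is therefore at most $c''_mE_n^*$ times
$$\sum_{k\ge0}(k+1)^{2m}e^{-jk/n}\le\frac{(2m)!}{(1-e^{-j/n})^{2m+1}}\le(2m)!\,(2n/j)^{2m+1}.$$
Fix a draw which does no worse than the expectation, and add the set $X$ of Lemma 3.5. Any uncovered point which is not blunt is thin, and the thin points have volume at most $m2^{-L}\le m\,m!\,2^{-L}V$. ∎

## 4. Convergence of HV-ISOOMOO compared with the best sets

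### 4.1. Biobjective problems

**Theorem 4.1.** *For every biobjective problem, every greedy sequence and every $n\ge1$,*
$$E(\mathcal S_{2n-1})\le E_n^*.\tag{4.1}$$
*More generally, any feasible sequence satisfies $E(\mathcal S_{2n-1})\le E_n^*+\sum_{k=1}^{2n-1}\delta_k$, where $\delta_k=\Gamma(\mathcal S_{k-1})-\mathrm{HVI}(v_k,\mathcal S_{k-1})$ is the error of the $k$-th run.*

*Proof.* The sum in Proposition 3.3 equals $\mathrm{HV}(\mathcal S_{2n-1})+\sum_{k=1}^{2n-1}\delta_k$. ∎

Thus $E_n^*\le E(\mathcal S_n)\le E^*_{\lceil n/2\rceil}$ for greedy sequences. Every bound on the best sets transfers to HV-ISOOMOO, whether the front is smooth, disconnected or finite.

For example, let $h_i=r_i-\min_{u\in P}u_i$. Minimize $u_2$ subject to $u_1\le r_1-kh_1/(n+1)$ for $k=1,\dots,n$. The height of $\mathcal D_P$ is a nondecreasing function of the first coordinate and is at most $h_2$, so comparing Riemann sums gives $E_n^*\le h_1h_2/(n+1)$. Hence $E(\mathcal S_n)\le2h_1h_2/(n+2)$. The slower convergence on nonconvex fronts, left as a possibility in [12], does not occur.

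With one vector fewer, (4.1) fails even if any constant factor is allowed.

**Proposition 4.2.** *For all $n\ge2$ and $H>0$, there is a biobjective problem on which every greedy sequence satisfies $E(\mathcal S_{2n-2})>HE_n^*$.*

*Proof.* Let $\Lambda\ge3$, $t_0=0$ and $t_i=3\cdot2^{i-1}$ for $i\ge1$. Take $r=(\Lambda^{t_n-1},\Lambda^{-1})$ and the feasible vectors
$$p_i=(\Lambda^{t_{i-1}},\Lambda^{-t_i})\quad(1\le i\le n),\qquad q_i=(\Lambda^{t_i-1},\Lambda^{-t_i-1})\quad(1\le i<n).$$
They form a front in the order $p_1,q_1,p_2,\dots,q_{n-1},p_n$.

We show by downward induction on $i$ that $q_i$ is the first vector selected among $p_1,q_1,\dots,q_i,p_{i+1}$. When the first of these is selected, either $i=n-1$ or $q_{i+1}$ is already present. The improvement of each of them is then $(a-u_1)(b-u_2)$ with $(a,b)=(\Lambda^{2t_i-1},\Lambda^{-1})$. This is at least $ab(1-2\Lambda^{-t_i})$ for $q_i$ and at most $ab(1-\Lambda^{1-t_i})$ for the others, which proves the claim.

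The only vector missing from $\mathcal S_{2n-2}$ is therefore some $p_i$. With $d=t_i-t_{i-1}\ge3$, we get $E(\mathcal S_{2n-2})=\Lambda^{d-2}(1-\Lambda^{1-d})^2\ge\Lambda/2$. On the other hand, the gap between $p_i$ and $p_{i+1}$ lies in a rectangle of area $1$, so $E_n^*\le n-1$. We conclude by taking $\Lambda$ large. ∎

### 4.2. Convex problems with any number of objectives

**Theorem 4.3.** *For all $m\ge2$ and $0<\gamma\le1$, there are $C,c>0$ such that every $\gamma$-greedy sequence of every convex problem with $m$ objectives satisfies*
$$E(\mathcal S_n)\le C\big(E_n^*+Ve^{-cn^{1/m}}\big)\qquad\text{for all }n\ge1.\tag{4.2}$$
*If moreover $E_1^*>0$, then $\limsup_{n\to\infty}E(\mathcal S_n)/E_n^*\le C$.*

*Proof.* Let $a=2m+1$ and $A=\lceil(a+1)/\gamma\rceil$, so that $e^{-\gamma A}\le2^{-a-1}$. Fix $n$, and let $L\ge1$ be the largest integer with $8ALN_L\le n$. If there is none, then $n$ is bounded in terms of $m$ and $\gamma$, and (4.2) follows from $E(\mathcal S_n)\le V$. Set
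$$\tau=m\,m!\,2^{-L}V,\qquad j_i=2^iN_L,\qquad k_i=2ALN_L+4A(j_i-N_L),\qquad g_i=c_m(n/j_i)^aE_n^*.$$
For $j_i\le n$, Proposition 3.6 gives $E^*_{2j_i}\le g_i+\tau$. We claim that, for these $i$,
$$E(\mathcal S_{k_i})\le2g_i+2\tau.\tag{4.3}$$
For $i=0$, Lemma 3.1 gives $E(\mathcal S_{k_0})\le E^*_{2j_0}+e^{-\gamma AL}V\le g_0+2\tau$. For the induction step, we have $k_{i+1}-k_i=2Aj_{i+1}$ and $g_i=2^ag_{i+1}$. Lemma 3.1 then gives
$$E(\mathcal S_{k_{i+1}})\le g_{i+1}+\tau+2^{-a-1}(2g_i+2\tau)\le2g_{i+1}+2\tau.$$

Take the largest $i$ with $8Aj_i\le n$. Then $k_i\le n$ and $n/j_i<16A$, so (4.3) yields
$$E(\mathcal S_n)\le2c_m(16A)^aE_n^*+2\tau.$$
The maximality of $L$ implies $n<8Am(L+2)^m$. This bounds $\tau$ as required and proves (4.2).

If $E_1^*>0$, then $\mathbf 1\notin K$, and so $(1-\eta)\mathbf 1\notin K$ for some $0<\eta<1$. Lemma 3.4 gives $E_n^*=\Omega(n^{-m})$. The second term of (4.2) is thus $o(E_n^*)$. ∎

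Some additive term is necessary in (4.2). Take $r=(1,1)$ and $P=\operatorname{conv}\{(0,3t),(t,t),(3t,0)\}$ with $t$ small. The first greedy vector is $(t,t)$, and no feasible vector has both coordinates below $t$. Hence $E(\mathcal S_2)\ge t(1-3t)$, while $E_2^*\le9t^2$.

## 5. Limits of incremental optimization on general problems

A lower bound for $m$ objectives extends to more objectives: append zeros to the feasible vectors and ones to $r$.

### 5.1. The overhead of HV-ISOOMOO

For $0<\epsilon<1/2$, define
$$R_m(\epsilon)=\sup\frac{\min\{N:\ E(\mathcal S_N)\le2\epsilon V\}}{\min\{n:\ E_n^*\le\epsilon V\}},$$
where the supremum is over all problems with $m$ objectives and their greedy sequences. Theorem 4.1 gives $R_2(\epsilon)\le2$. The lower bounds for $m\ge3$ rest on the following instances, built in Appendix A.

**Lemma 5.1.** *Let $M\ge3$ be an integer. Let either* (I) *$\theta=(4M)^{-4M-6}$ and $W=3$, or* (II) *$\theta=8^{-4M-6}$ and $W=M+3$. There is a problem with $r=(1,1,1)$ whose feasible vectors lie in $[0,\theta^2]^3$ and consist of a set $B$ of $W$ vectors, called walls, and of vectors $p_1,p_2,p_3,q_1,\dots,q_{M-1}$, such that:*

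1. *each $q_j$ is the unique maximizer of $\mathrm{HVI}(\cdot,B\cup\{q_1,\dots,q_{j-1}\})$;*
2. *$E(B\cup\{q_1,\dots,q_{M-1}\})\ge\theta^{11/2}$ and $E(B\cup\{p_1,p_2,p_3\})\le4\theta^6$;*
3. *in case* (I), *each wall has exactly one zero coordinate, and these three coordinates are distinct.*

**Theorem 5.2.** *For all $m$, $R_m(\epsilon)\le\lceil\ln(1/\epsilon)\rceil$. There is an absolute constant $c>0$ such that, for all small enough $\epsilon$,*
$$R_m(\epsilon)\ge c\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\quad\text{if }m\ge3,\qquad R_m(\epsilon)\ge c\ln(1/\epsilon)\quad\text{if }m\ge5.$$

*Proof.* The upper bound is Lemma 3.1 with $k=0$.

*Three objectives.* In case (I), replace the zero coordinate of each wall by $-2$. Nothing changes in $[0,1)^3$. Each wall now dominates a volume greater than $1$ which no other vector dominates, while the other vectors have hypervolume at most $1$. The greedy sequence therefore selects the walls and then $q_1,\dots,q_{M-1}$. We obtain
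$$E_6^*\le4\theta^6,\qquad E(\mathcal S_{M+2})\ge\theta^{11/2},\qquad1\le V\le7.\tag{5.1}$$

*Five objectives.* We let $M$ copies of case (II) share their walls $b^{(1)},\dots,b^{(M+3)}$. Take $r=\mathbf 1$ and three kinds of feasible vectors:
$$\begin{aligned}&\big(b^{(t)},\,-2t,\,-2(M+4-t)\big),&&1\le t\le M+3,\\&\big(-2M^2,\,0,\,0,\,\tfrac kM,\,\tfrac{M-k}M\big),&&1\le k\le M-1,\\&\big(u,\,\tfrac{k-1}M,\,\tfrac{M-k}M\big),&&1\le k\le M,\quad u\in\{p_1,p_2,p_3,q_1,\dots,q_{M-1}\}.\end{aligned}$$
Each vector of the first kind is the only one to dominate a certain box of volume at least $4(1-\theta^2)^3>1$. The same holds for the second kind with a box of volume $2$. Vectors of the third kind have hypervolume at most $1$, so the first two kinds are selected first.

Afterwards, a vector of the third kind with index $k$ gains volume only where the last two coordinates lie in $(\frac{k-1}M,\frac{M-k}M)+[0,\frac1M)^2$. These squares are disjoint. The problem thus splits into $M$ independent copies of case (II), with the walls already selected and volumes divided by $M^2$.

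Within each copy, the greedy choices begin with $q_1,\dots,q_{M-1}$. After $M(M-1)$ meta-iterations, some copy has received at most $M-1$ vectors. For comparison, take the first two kinds together with $p_1,p_2,p_3$ in every copy. This gives
$$E^*_{5M+2}\le4\theta^6,\qquad E(\mathcal S_{M(M-1)})\ge\theta^{11/2}/M^2,\qquad1\le V=O(M^2).\tag{5.2}$$

*Choice of $M$.* In either case, take the least $M$ with $4\theta^6\le\epsilon$. Consecutive values of $\theta$ differ by a factor polynomial in $M$, so $\epsilon\le M^{O(1)}\theta^6$. For small $\epsilon$, this implies $2\epsilon V<\theta^{11/2}/M^2$. Both (5.1) and (5.2) then give a ratio $\Omega(M)$. Finally, $\ln(1/\epsilon)$ is $\Theta(M\ln M)$ in case (I) and $\Theta(M)$ in case (II). ∎

### 5.2. Other criteria

One may hope that a better criterion than the hypervolume improvement has a bounded overhead on all problems. This fails for six objectives.

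**Theorem 5.3.** *Let $m\ge6$. For every integer $A\ge1$, there is $\nu$ with the following property. For every scalarizing algorithm in the sense of Definition 2.2 and every $H>0$, some problem with $m$ objectives and finite $P$ satisfies*
$$E(\mathcal I_{A\nu})>HE^*_{6\nu}.$$

Let $\nu=2^s$ and $U=\{0,\dots,\nu-1\}^2$. A *rectangle* of level $i\in\{0,\dots,s\}$ is a product $I\times J\subset U$ of dyadic intervals with $|I|=2^i$ and $|J|=2^{s-i}$. Each point of $U$ lies in $s+1$ rectangles. Set
$$N=A\nu,\qquad w=\Big\lfloor\frac{\nu}{A(s+1)}\Big\rfloor.$$
The next two lemmas are proved in Appendix B.

**Lemma 5.4.** *For $s$ large enough in terms of $A$, fewer than $w^N$ subsets of $U$ of size $N$ miss at most $\nu$ rectangles.*

**Lemma 5.5.** *For all $s\ge1$ and $H>0$, there are a set $B\subset\mathbb R^6$ with $|B|\le4\nu$ and an injective map $u:U\to\mathbb R^6$ with the following property. Let $Q,Y\subset X\subset U$. Assume that $Y$ meets every rectangle met by $X$, and that $Q$ does not. Then the problem $P=B\cup u(X)$, $r=\mathbf 1$, satisfies $E(B\cup u(Q))>H\,E(B\cup u(Y))$.*

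*Proof of Theorem 5.3.* Fix $s$ as in Lemma 5.4, and $B,u$ as in Lemma 5.5. We answer the queries first and choose the problem afterwards.

Initially, all points of $U$ are *untouched*. At each meta-iteration, consider the $w$ untouched points whose images are best for the current order. We *keep* one of them and *discard* the others. The answer is the best vector among $B$ and the images of all points kept so far. After $N$ meta-iterations, $Nw\le\nu^2/(s+1)$ points have been touched.

Let $Q$ be the final set of kept points. All answers are correct for $P=B\cup u(X)$ whenever $X$ consists of $Q$ and of points that are still untouched. Indeed, at any meta-iteration, the elements of $X$ not yet kept rank below the point just kept.

There are $w^N$ sequences of choices. They yield distinct sets $Q$, because at their first difference one sequence keeps a point which the other discards. By Lemma 5.4, we can fix the choices so that $Q$ misses more than $\nu$ rectangles.

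Let $\bar x$ be obtained by reversing the $s$ binary digits of $x$, and let $\oplus$ be digitwise addition modulo $2$. The $\nu$ shifted Hammersley sets $\{(x,\bar x\oplus c):0\le x<\nu\}$, for $0\le c<\nu$, partition $U$. Each meets every rectangle, since $I$ prescribes the leading $s-i$ digits of $x$ and $J$ prescribes the other $i$. One of these sets contains at most $\nu/(s+1)$ touched points. Its untouched part $Z$ therefore misses at most $\nu$ rectangles.

Take $X=Q\cup Z$. Some rectangle is met by $Z$ and missed by $Q$. Let $Y$ consist of $Z$ and of one point of $Q$ in each rectangle met by $Q$ but not by $Z$. Then $|Y|\le2\nu$, and Lemma 5.5 gives
$$E(\mathcal I_N)\ge E(B\cup u(Q))>H\,E(B\cup u(Y))\ge HE^*_{6\nu}.\qquad∎$$

## 6. Conclusion

For two objectives, exact HV-ISOOMOO pays less than a factor two in the number of vectors for knowing neither the budget nor the front. For convex problems with any number of objectives, it asymptotically pays a constant factor in the gap, even with inexact runs. Neither guarantee extends to all problems. Our hard instances are finite sets with widely separated scales.

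Several questions remain. For $m=3,4$, the bounds of Theorem 5.2 differ by a factor of order $\log\log(1/\epsilon)$. Theorem 5.3 covers neither randomized algorithms nor $m=3,4,5$. The constant in Theorem 4.3 is large, and we have not tried to optimize it. As in [12], all costs are counted in singleobjective runs rather than in function evaluations.

## Appendix A. The three-objective instances

We prove Lemma 5.1. The geometrically decreasing areas below follow the classical bad examples for greedy set cover [10]. The difficulty is to realize such an example with dominated regions and the Lebesgue measure.

*Parameters.* For $1\le l\le M$, set
$$\text{(I)}\ \ \rho=\tfrac1{4M},\ \ Z_l=1,\ \ z_l=\tfrac12+l\rho;\qquad\qquad\text{(II)}\ \ \rho=\tfrac18,\ \ Z_l=2^{l-M},\ \ z_l=\tfrac12Z_l.$$
In both cases $\rho\le1/8$, $\theta=\rho^{4M+6}$ and $\rho^M\le Z_1\le\dots\le Z_M=1$. Moreover,
$$z_l\ge Z_l/2,\qquad z_l+\rho Z_l\le Z_l,\qquad z_l+\rho Z_l\le z_{l+1}\ \text{ for }l<M.\tag{A.1}$$
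Let $a_l=Z_1\rho^l$. Define $d_l=0$ for $l>M$ and $d_l=d_{l+3}+a_l/Z_l$ for $l\le M$, so that $d_l<1$.

Take three disjoint copies of the square $[0,1)^2$, indexed modulo $3$, with coordinates $(x,y)$. *Slab* $l$ is the set $[d_{l+3},d_l)\times[0,Z_l)$ in square $l$. The slabs are disjoint, and slab $l$ has area $a_l$.

*Vectors.* Let $\alpha=\theta^3$ and $\beta=\theta^2$. Write $\langle x,y,z\rangle_i$ for the vector whose coordinates $i,i+1,i+2$, taken modulo $3$, are $x,y,z$. Define
$$p_i=\langle0,\alpha,\alpha\rangle_i,\qquad q_j=\langle\alpha d_{j+3},\alpha d_{j+4},\beta z_{j+1}\rangle_j.$$
The walls are $b_i=\langle\alpha d_i,0,\beta\rangle_i$ for $i=1,2,3$. In case (II), we add the walls $b'_l=\langle\alpha d_{l+3},\beta Z_l,\alpha\rangle_l$ for $1\le l\le M$. Property 3 is clear.

*Reduction to areas.* Define the disjoint *cores*
$$C_i=\{\xi:\ 0\le\xi_i<\alpha\le\xi_{i+1}<\beta\le\xi_{i+2}<1\}.$$
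Suppose that $\xi\in[0,1)^3$ is dominated by no wall and that $\xi_{i+2}\ge\beta$ for some $i$. The wall $b_i$ forces $\xi_i<\alpha$, and the wall $b_{i+2}$ forces $\xi_{i+1}<\beta$. Outside the cores, the walls thus leave undominated a volume at most $\beta^3+3\alpha^2=4\theta^6$.

Map $\xi\in C_i$ to $(\xi_i/\alpha,\xi_{i+1}/\beta)$ in square $i$. Since $\beta z_1\ge\alpha$, comparing coordinates shows that each vector dominates, within the cores, exactly the preimage of the following set.

| Vector | Set |
|---|---|
| $b_i$ | $\{x\ge d_i\}$ in square $i$ |
| $b'_l$ | $\{x\ge d_{l+3},\ y\ge Z_l\}$ in square $l$ |
| $p_i$ | all of square $i$ |
| $q_j$ | $\{x\ge d_{j+3}\}$ in square $j$, and $\{x\ge d_{j+4},\ y\ge z_{j+1}\}$ in square $j+1$ |

We say that the vector *occupies* this set. The walls leave exactly the slabs free.

A subset of the squares of area $a$ has a preimage of volume between $\theta^5(1-\beta)(a-3\theta)\ge\theta^5(a-4\theta)$ and $\theta^5a$. Consequently, once the walls are selected, each improvement and each gap equals $\theta^5$ times the corresponding slab area, up to an error $4\theta^6$. In particular, $E(B\cup\{p_1,p_2,p_3\})\le4\theta^6$.

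*The greedy choices.* Assume that $q_1,\dots,q_{j-1}$ are selected, with $j\le M-1$. The slabs $l<j$ are occupied and the slabs $l>j$ are free. In slab $j$, at least the part $y<z_j$ is free. The vector $q_j$ gains all the free part of slab $j$ and the part $y\ge z_{j+1}$ of slab $j+1$. We compare it with a vector $p_k$, or $q_k$ with $k>j$.

- If $k\equiv j\pmod3$, then by (A.1) the competitor misses the strip $z_{j+1}\le y<z_{j+1}+\rho Z_{j+1}$ of slab $j+1$, which has area $\rho^2a_j$. Beyond what $q_j$ gains, it gains at most $\sum_{l\ge j+3}a_l\le2\rho^3a_j$.
- Otherwise, it misses the part $y<z_j$ of slab $j$, which has area at least $a_j/2$. Beyond what $q_j$ gains, it gains at most $\sum_{l>j}a_l\le2\rho a_j$.

In both cases, $q_j$ leads by an area at least $\rho^2a_j/2\ge\rho^{2M+1}/2>8\theta$. This exceeds the two errors and proves property 1.

After $q_{M-1}$, at least half of slab $M$ is free. The gap is therefore at least $\theta^5(\rho^{2M}/2-4\theta)\ge\theta^{11/2}$, which completes the proof of property 2. ∎

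## Appendix B. Dyadic rectangles as a six-objective problem

The digit-by-digit exposure in the first proof follows arguments used in lower bounds for $\epsilon$-nets, see [15].

*Proof of Lemma 5.4.* Draw $N$ independent uniform points of $U$, and let $R$ be the number of rectangles they miss. Reveal all first coordinates. Then reveal the binary digits of the second coordinates in $s$ rounds, starting with the leading digit.

Before round $k$, we know which points lie in each of the $\nu/2$ dyadic boxes of size $2^k\times2^{s-k+1}$. At least $\nu/4$ of these boxes contain at most $4A$ points. The lower half of such a box is a rectangle of level $k$. Conditionally on the past, it is missed with probability at least $\pi:=2^{-4A}$, independently for different boxes. Hence
$$\mathbb E[2^{-R}]\le(1-\pi/2)^{s\nu/4},\qquad\Pr(R\le\nu)\le2^\nu e^{-\pi s\nu/8}.$$
The number of subsets to be counted is at most $\Pr(R\le\nu)\,\nu^{2N}/N!$. For large $s$,
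$$\nu^{2N}/N!\le(e\nu/A)^N\le(2e(s+1)w)^N.$$
The claim follows as soon as $\pi s/8>\ln2+A\ln(2e(s+1))$. ∎

*Proof of Lemma 5.5.* We regard $\mathbb R^6$ as a product of three planes. Two encode the coordinates of $U$, and the third encodes the level.

Let $\Lambda$ be large and $h(t)=(\Lambda^{t-\nu},\Lambda^{-t})$. For a dyadic interval $I=\{a,\dots,a+2^i-1\}$, let
$$K_I=[0,\Lambda^{a+2^i-\nu})\times[0,\Lambda^{-a}).$$
Let $G_i$ be the set of multiples of $2^i$ in $(0,\nu)$. The part of $[0,1)^2$ not dominated by $h(G_i)$ is the union of the $K_I$ with $|I|=2^i$. If $x\notin I$, then $h(x+\frac12)$ dominates no point of $K_I$. If $x\in I$, it dominates all but a fraction at most $2\Lambda^{-1/2}$ of $K_I$.

For a rectangle $I\times J$ of level $i$, the volume of $K_I\times K_J$ is $\kappa_i=\Lambda^{2^i+2^{s-i}-2\nu}\in[\Lambda^{-2\nu},1]$. For $0\le i\le s$, put
$$f_i=\Lambda^{(4\nu+1)(i-s-1)},\qquad g_i=v/(\kappa_if_i),$$
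where $v>0$ is small enough that $g_0<1$. Put also $f_{-1}=g_{s+1}=0$. The ratios $f_{i-1}/f_i$ and $g_{i+1}/g_i$ are at most $\Lambda^{-2\nu-1}$. Hence the sets
$$W_i=[0,f_i)\times[0,g_i),\qquad W_i^\circ=[f_{i-1},f_i)\times[g_{i+1},g_i)$$
differ by an area at most $2v/\Lambda$.

Define $u(x,y)=(h(x+\frac12),h(y+\frac12),0,0)$. Let $B$ consist of the vectors
$$(0,0,0,0,f_{i-1},g_i)\qquad(0\le i\le s+1)$$
and, for $0\le i\le s$, of the vectors
$$(h(a),0,0,f_{i-1},g_{i+1})\quad(a\in G_i),\qquad(0,0,h(a),f_{i-1},g_{i+1})\quad(a\in G_{s-i}).$$
Then $|B|\le s+2+2\sum_{i=0}^s(2^i-1)\le4\nu$.

In $[0,1)^6$, the first family dominates exactly the points whose last two coordinates lie outside $\bigcup_iW_i$. Over $W_i^\circ$, only the vectors of the other two families with the same index $i$ dominate anything. They leave undominated exactly the *pits* $K_I\times K_J\times W_i^\circ$, one for each rectangle of level $i$. Apart from the pits, $B$ thus leaves undominated a volume at most $2(s+1)v/\Lambda$.

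Each pit has volume between $(1-2/\Lambda)v$ and $v$. The vector $u(x,y)$ dominates none of it if $(x,y)\notin I\times J$, and all but a fraction at most $4\Lambda^{-1/2}$ of it otherwise. The pits of rectangles missed by $X$ are disjoint from $\mathcal D_P$. Under the assumptions of the lemma, we conclude that
$$E(B\cup u(Q))\ge(1-4\Lambda^{-1/2})(1-2/\Lambda)\,v,\qquad E(B\cup u(Y))\le(s+1)(4\nu\Lambda^{-1/2}+2/\Lambda)\,v.$$
It suffices to take $\Lambda$ large in terms of $s$ and $H$. ∎
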